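# Identifying Modular Video–Text Concepts from Noisy Captions: Hidden Masks, Unknown Channels, and a Sharp Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Modular video–text models use sparse masks to recover the concepts that a caption describes. Their guarantees require those concepts to be copied exactly into a continuous text variable, whereas real captions are noisy and discrete. We prove identification without exact copying. In our model, a hidden mask, drawn with unknown video-dependent probabilities, selects some concepts, and an unknown nonparametric channel turns them into a caption. The concepts may be dependent and nonlinearly mixed. The sparsest model that fits the data then recovers the masks and the concept blocks given by their unions and intersections. The channels need only a variability property, which additive noise of any law and size satisfies; nested masks need one further condition. Finitely many captions also suffice. With $m$ masks and $d$ concepts, generic channels on $L$ captions identify the blocks when $L\ge m+d+1$, and this threshold is sharp. Finally, for overlapping channels, we give a necessary and sufficient condition for recovering which frames and concepts a caption describes.

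**Keywords:** Video-Text Alignment · Identifiability · Representation Learning

## 1 Introduction

A caption usually describes a few concepts in a few frames of a video, and training data do not say which ones. MoVA [28] calls these difficulties temporal misalignment and semantic asymmetry. Building on SmartCLIP [26], it treats them as a latent-variable problem and asks when clip-level supervision determines the concepts and the frame–text correspondences.

Both analyses rest on an equality: after masking, the visual and textual latents coincide. Captions do not behave this way. The phrase "a man draws a bow" is a random, discrete and lossy report of a posture. Once noise is present, no nonconstant feature of the video need equal a feature of the text. One caption can also arise from several masks, so the pairs cannot be sorted by mask.

We show that identification survives, for a different reason. The law of the caption is a weighted sum of terms, each depending on few concepts. A sufficiently rich function of one block of concepts cannot be a finite weighted sum of functions that each miss part of that block. Every model that fits the data must therefore contain the true blocks, and sparsity forces it to isolate them.

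The paper makes three contributions.

- **Identification under unknown noise.** We recover the masks and their concept blocks with no parametric form for the video generator, the latent law, the mask probabilities or the channels.
- **A sharp threshold for discrete captions.** Generically, $m+d+1$ caption values suffice, although every unknown in the model is an arbitrary smooth function. With $m+d$ values, identification fails on an open set of channels.
- **Exact limits.** We determine which blocks are recoverable and, for overlapping channels, when the frame–text correspondence is recoverable.

## 2 Related Work

### 2.1 Video-Text Alignment

CLIP [24] aligns one global embedding per modality. MIL-NCE [21] handles temporal misalignment by summing exponentiated scores over candidate matches. SmartCLIP [26] masks the visual embedding, and MoVA [28] masks both modalities frame by frame. These last two papers state identification of unions and intersections of masks under exact alignment. We take that target from them.

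### 2.2 Latent Variable Identification

Exactly shared content is block-identifiable from two views [8,14], and Yao et al. [27] develop a set algebra of identifiable blocks for known view groups. Unknown sharing patterns are treated in [3,18,19], again with exactly shared variables. Results that allow noise use independent sources [10] or a prescribed conditional family [29]. CausalBind [17] identifies sparse cross-modal interactions among competitors that are assumed to be affinely related. Gilligan-Lee et al. [9] bound what imperfectly aligned encoders can retain. Sparsity also identifies features when a task index is observed [15]; see [30] for nonlinear tasks. Our mask is never observed.

Nonparametric mixtures with covariates are studied in [11,13], and generic identifiability of latent class models in [2]. These works do not learn a nonlinear representation. Our variability condition is an all-orders relative of the conditions in [4,5,12]. Variables that affect only the mixture weights are used in [11].

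Two classical ideas enter the proof. The first is Abel's elimination of unknown functions by differentiation [1], which underlies web geometry [23] and is related to the theory of linear superpositions [25]. The second is the comparison of tangent spaces at a generic point, as in tensor identifiability [6] and global rigidity [7].

## 3 Problem Formulation

**Notations.** We identify a mask with its support $S\subseteq[d]$ and write $z_S$ for the selected coordinates. Smooth means $C^\infty$. A family of masks is an *antichain* if no member contains another. Masks of equal size form an antichain, as do nonempty masks on different frames.

**Data-generating process.** Let $z\in\mathbb R^d$ stack the concepts of all frames, and let $\epsilon$ collect the visual nuisance variables. The vector $x=(z,\epsilon)$ has an arbitrary law with full support in $\Omega\subseteq\mathbb R^D$, which is an open convex set or the cube $[0,1]^D$. The video is $\mathbf V=g^{\mathrm V}(x)$ for an unknown smooth embedding $g^{\mathrm V}$. We may therefore write functions of the video as functions of $x$.

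Let $\mathcal M$ be a family of $m$ masks with union $[d]$. A hidden mask $S$ is drawn with probability $\pi_S(x)$. These *gates* are smooth, positive and sum to one. The caption $\mathbf T$ is then drawn from a *channel* $\kappa_S(\cdot\mid z_S)$, so that

$$
P(\cdot\mid x)=\sum_{S\in\mathcal M}\pi_S(x)\,\kappa_S(\cdot\mid z_S). \tag{1}
$$

Only $(\mathbf V,\mathbf T)$ is observed.

Captions take values in any measurable space. Fix a linear space $\mathcal H$ of bounded test functions that distinguishes probability measures on it. All channels, true or learned, are assumed smooth in the sense that

$$\kappa_S^h(u):=\int h(y)\,\kappa_S(dy\mid u)$$

is smooth for every $h\in\mathcal H$.

**Goal.**

a. *Recover the concepts:* identify the masks and the blocks $z_B$ at the finest possible granularity.

b. *Recover the correspondence:* identify the conditional law of $S$ given $(\mathbf V,\mathbf T)$.

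**Examples.**

1. *Noisy dual projections.* Let $\mathbf T=g^{\mathrm T}(\iota_S z_S+\xi_S)$, with $g^{\mathrm T}$ invertible. The linear map $\iota_S$ copies $z_S$ into the coordinates of a text-side mask. The independent vector $\xi_S$ has any law and carries noise, unrelated text and syntax. If it vanishes on the text-side mask, the masked latents agree exactly. Here $\mathcal H$ consists of the trigonometric polynomials in $(g^{\mathrm T})^{-1}(\mathbf T)$.
2. *Softmax captions.* Let $\kappa_S(dy\mid u)\propto e^{\langle u,\tau_S(y)\rangle}\mu_S(dy)$, with $u$ interior to the natural parameter space. Assume that no nonzero polynomial in $\tau_S$ vanishes $\mu_S$-almost everywhere. The captions may be a countable set of strings, and $\mathcal H$ contains all bounded measurable functions.
3. *Finitely many captions.* Let $\mathbf T\in[L]$, and let each $\kappa_S$ be a smooth map into the positive probability vectors. Here $\mathcal H=\mathbb R^L$.

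## 4 Identification Theory

A *learned model* consists of a smooth encoder $\hat z:\Omega\to\mathbb R^{\hat d}$ whose Jacobian has rank $\hat d$ everywhere, a family $\hat{\mathcal M}$ of $\hat m$ subsets of $[\hat d]$, gates $\hat\pi_A$, and channels $\hat\kappa_A$.

**Definition 4.1 (Block-wise Identifiability).** The block $\hat z_{\hat B}$ *identifies* $z_B$ if $\hat z_{\hat B}=\gamma_B(z_B)$ on $\Omega$ for a smooth map $\gamma_B$ with everywhere invertible Jacobian.

If the level sets of $\hat z_{\hat B}$ are connected, then $\gamma_B$ is also globally injective. This holds when $\hat z$ is part of a diffeomorphism onto a convex set.

**Learning objective.** Fix any $\Lambda>m$, and consider

$$
\min\ \sum_{A\in\hat{\mathcal M}}\Lambda^{|A|}
\quad\text{s.t.}\quad
\sum_{A\in\hat{\mathcal M}}\hat\pi_A(x)\,\hat\kappa_A(\cdot\mid\hat z_A(x))=P(\cdot\mid x)\ \text{ for all }x. \tag{2}
$$

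Call a learned model *admissible* if it satisfies the constraint and costs no more than the true model. Every optimum over a class containing the true model is admissible. Section 5 relates the constraint to contrastive learning.

The cost penalizes large masks even when they are rarely used. Average mask size would be unsuitable under noise. Suppose that the gates are constant and every channel dominates $\beta\mu$ for a probability measure $\mu$. Then the masks $\emptyset$ and $[d]$ fit the data with any invertible mixing of $z$, at average size only $(1-\beta)d$.

We give two alternative sets of conditions. Both concern only the true model.

**Condition 4.2 (Rich channels).** The following hold on a dense set of interior points $x$, for every $S\in\mathcal M$.

(i) *Variability.* No nonzero polynomial $p$ satisfies $p(\partial)\kappa_S^h(z_S)=0$ for all $h\in\mathcal H$.

(ii) *Irredundancy.* Some linear differential operator $E$ with smooth coefficients near $x$ has $(E\pi_S)(x)\ne0$, but annihilates $\pi_T\,\phi(z_T)$ for every mask $T\supsetneq S$ and every smooth $\phi$.

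**Condition 4.3 (Finite captions).** The caption space is $[L]$, and the following hold on a dense set of interior points $x$.

(i) *Genericity.* The numbers $\partial^\alpha\kappa_S(y\mid z_S)$, for $S\in\mathcal M$, $y<L$ and $\alpha\in\mathbb N^S$, are algebraically independent over the field generated by the Taylor coefficients of the gates at $x$.

(ii) *View diversity.* For every $S\in\mathcal M$, the vectors $\nabla_\epsilon\log(\pi_T/\pi_S)$, over masks $T\supsetneq S$, are linearly independent.

Examples 1 and 2 always satisfy variability. In Example 3, for any fixed gates, genericity holds for a residual set of channels, and almost surely under a Gaussian process prior (Lemma A.6).

For an antichain, part (ii) of both conditions is automatic, so the gates are unrestricted. Nested masks do need a condition. If $S\subsetneq T$ and $\pi_S/\pi_T$ is a function of $z_T$, the two terms of (1) merge into one. When $T$ is the only mask strictly containing $S$, irredundancy just says that this happens on no open set: take $E=\partial_j\circ\pi_T^{-1}$ with a suitable $j\notin T$.

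A *gate relation* is an identity

$$\sum_{S\in\mathcal M}\pi_S(x)\,\phi_S(z_S)=0\quad\text{on }\Omega,$$

with smooth functions $\phi_S$ that are not all zero.

**Theorem 4.4 (Identification).** *Consider an admissible model. Assume either Condition 4.2, or Condition 4.3 with $L>\hat m+\hat d$.*

*(a) There is a bijection $\sigma:\mathcal M\to\hat{\mathcal M}$ with the following property. If $B$ is built from masks by unions and intersections, and $\hat B$ is built in the same way from their images under $\sigma$, then $\hat z_{\hat B}$ identifies $z_B$.*

*(b) If $\mathcal M$ is an antichain and there is no gate relation, then for every $S$,*

$$\hat\pi_{\sigma S}=\pi_S,\qquad \hat\kappa_{\sigma S}(\cdot\mid\hat z_{\sigma S})=\kappa_S(\cdot\mid z_S).$$

*Thus the joint law of video, caption and hidden mask is recovered.*

**Theorem 4.5 (Sharpness).** *Let $\Omega=[0,1]^D$. The admissible models below all have $\hat d=d$ and $\hat{\mathcal M}=\mathcal M$.*

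*(a) Let $2\le L\le m+d$, and let $S$ be a mask other than $\emptyset$ and $[d]$. For any gates, there is a nonempty $C^1$-open set of channels on $[L]$ for which some admissible model has no block identifying $z_S$.*

*(b) If a nonempty set $B\subseteq[d]$ is not a union of intersections of masks, some admissible model has no block identifying $z_B$.*

*(c) Suppose the channels overlap: $\kappa_S(\cdot\mid u)\ge\beta\mu$ for all $S,u$, some $\beta>0$ and some probability measure $\mu$. If two masks are nested, or a gate relation exists, then some admissible model has the true encoder but different gates.*

**Concept preservation.** Every block selected by a mask is retained, however noisy its description. Under Condition 4.2, the learner needs only an upper bound on $m$.

For finite captions, fix gates satisfying view diversity and a mask family containing a nonempty proper mask. Among learners with $\hat m+\hat d\le m+d$, the two theorems show that a residual set of channels is block-identifiable **if and only if $L\ge m+d+1$**.

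**Concept disentanglement.** A single concept $z_i$ is identified by every admissible model exactly when the masks containing $i$ intersect in $\{i\}$. Noise therefore costs nothing in granularity compared with the set algebra of [26,28].

**Frame–text correspondence.** For overlapping channels, the two hypotheses of Theorem 4.4(b) are necessary and sufficient. On the cube, overlap is automatic for nondegenerate Gaussian noise and in Example 3.

Suppose each caption describes one of several frames. If frame $t$ is chosen with probability proportional to $e^{a(z_t)}$, then

$$\pi_1e^{-a(z_1)}-\pi_2e^{-a(z_2)}=0.$$

The frame blocks are identified, but the correspondence is not. Now let the weight be $e^{a(z_t,\epsilon_t)}$, with $\partial a/\partial\epsilon_t$ nowhere zero, as when sharper frames are described more often. Clearing the denominator in a relation and differentiating in $\epsilon_t$ gives $\phi_t=0$. The correspondence is then identified.

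**Theoretical contribution.** To our knowledge, Theorem 4.4 is the first block identification result that allows hidden masks and unknown nonparametric noise together. It also gives a guarantee for discrete captions, which cannot contain exact copies of continuous concepts. The proofs are in the supplementary material.

## 5 Modular Contrastive Alignment

**Video-side projection.** Suppose the channels have positive densities with respect to the caption marginal $P_{\mathbf T}$. Consider scores of the multiple-instance form [21],

$$
s(\mathbf V,\mathbf T)=\log\sum_{A\in\hat{\mathcal M}}a_A(\mathbf V)\,k_A(\hat z_A,\mathbf T),\qquad a_A,k_A>0. \tag{3}
$$

In a class containing the true score, a minimizer of the population InfoNCE loss satisfies $e^{s}=c(\mathbf V)\,dP(\cdot\mid x)/dP_{\mathbf T}$ almost everywhere [20,22]. Put

$$Z_A=\int k_A\,dP_{\mathbf T},\qquad \hat\kappa_A=k_AP_{\mathbf T}/Z_A,\qquad \hat\pi_A\propto a_AZ_A.$$

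If these are smooth, full support and continuity give the constraint in (2). The InfoNCE minimizers of least mask cost are therefore admissible.

**Dual projections.** Suppose the captions also lie on a smooth latent manifold. Let the true and learned scores have terms $a_A(\mathbf V)\,b_A(\mathbf T)\,k_A(\hat z^{\mathrm V}_A,\hat z^{\mathrm T}_{A'})$, with distinct masks on each side. Then both conditional laws have the form (1). If the standing assumptions and Condition 4.2 hold in both directions, Theorem 4.4 shows that neither mask cost can fall below its true value. Minimizing their sum therefore identifies the blocks of both modalities.

## 6 Conclusion

Modular alignment can identify concepts without exact agreement between modalities. Rich noisy channels suffice, as do generic channels on $m+d+1$ captions. Recovering the frame–text correspondence is a separate problem, governed by nesting and gate relations.

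These are population results, with no claim about sample complexity or optimization. They assume that the video determines its latents, and that the caption depends on the video only through the mask and the selected block.

# Supplementary Material

## A Proof

Lemma A.1 eliminates the terms of a mixture that miss part of a given block, and Lemma A.2 describes what remains. Lemmas A.3 and A.4 adapt the argument to finitely many captions. Lemma A.5 then matches the masks in decreasing order of size.

**Setup.** Write

$$V_B=\operatorname{span}\{dx_i:i\in B\},\qquad \hat V_A(x)=\operatorname{span}\{d\hat z_i(x):i\in A\}.$$

We work with formal Taylor series at an interior point, centering $x$ and $\hat z$ there. No convergence is needed. Let $R=\mathbb R[[x_1,\dots,x_D]]$, let $F$ be its fraction field, and let $\mathcal D$ be the algebra of linear differential operators with coefficients in $F$.

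For a tuple $f$ of centered series with independent differentials at the base point, let $V(f)$ be the span of those differentials, and put $\mathcal O(f)=\mathbb R[[f]]\subseteq R$. Abbreviate $\mathcal O_B=\mathcal O(z_B)$ and $\hat{\mathcal O}_A=\mathcal O(\hat z_A)$. A subset of $\mathcal O_B$ is *dense* if it matches every element to every finite order. A product of subspaces means the real span of the products.

For a real subspace $U\subseteq F$, define

$$
\overline U=\{g\in F:\ Eg=0\text{ whenever }E\in\mathcal D\text{ and }EU=0\}.
$$

This operation is monotone and idempotent, and $\overline{\{0\}}=\{0\}$.

A subspace is *$S$-negligible* if it lies in a finite sum $\sum_l w_l\mathcal O(f_l)$, where $w_l\in F$ and $V_S\not\subseteq V(f_l)$ for every $l$.

**Lemma A.1 (Elimination).** *Let $U\subseteq F$ be a real subspace, let $N$ be $S$-negligible, and let $w\in F$. If $w\phi\in U+N$ for a dense set of $\phi\in\mathcal O_S$, then $w\in\overline U$.*

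*Proof.* **Step A: Remove $U$.** Let $E\in\mathcal D$ annihilate $U$. For $\phi\in\mathcal O_S$, we can write

$$E(w\phi)=K\phi,\qquad K=\sum_{\alpha\in\mathbb N^S}k_\alpha\partial^\alpha,\quad k_\alpha\in F.$$

It suffices to prove $K=0$, since $Ew=K1$. Suppose $K\ne0$.

By the chain rule, any operator maps $w_l\mathcal O(f_l)$ into a finite sum of spaces $w'\mathcal O(f_l)$ with the same $f_l$. Hence $EN$ is negligible. After renaming the terms, $K\phi\in\sum_lw_l\mathcal O(f_l)$ on the dense set, with all $w_l\neq0$.

**Step B: Remove one term.** Complete $f_1$ to a formal coordinate system. Since $V_S\not\subseteq V(f_1)$, one of the complementary coordinate vector fields $X$ has $Xx_i\ne0$ for some $i\in S$. This field annihilates $\mathcal O(f_1)$.

Apply $X\circ w_1^{-1}$. It kills $w_1\mathcal O(f_1)$. It maps any other term $w_l\mathcal O(f_1)$ into the single term $X(w_l/w_1)\mathcal O(f_1)$. Thus the number of terms involving $f_1$ falls, and no new tuple $f$ appears.

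On $\mathcal O_S$, the operator $K$ is replaced by one whose principal symbol is that of $K$ multiplied by

$$w_1^{-1}\sum_{i\in S}(Xx_i)\,\zeta_i .$$

Both factors are nonzero polynomials in $\zeta$ over the field $F$, so the new operator is nonzero.

**Step C: Conclude.** Repeat Step B until $f_1$ disappears, and then treat each remaining tuple in turn. We obtain a nonzero operator $K^*=\sum_{\alpha\in\mathbb N^S} k^*_\alpha\partial^\alpha$ that annihilates the dense set. Clear denominators so that $k^*_\alpha\in R$.

Each coefficient of $K^*\phi$ depends on finitely many coefficients of $\phi$. Hence $K^*$ annihilates all of $\mathcal O_S$. Testing on monomials of increasing degree gives $K^*=0$, a contradiction. ∎

For $B\subseteq[d]$, let

$$C_B=\{c\in F:\partial_jc=0\text{ for all }j\in[D]\setminus B\}.$$

This is a field containing $\mathcal O_B$.

**Lemma A.2 (Adding one gate).** *If $U\subseteq F$ is an $\mathcal O_B$-module, then $\overline U$ is a $C_B$-vector space, and for every $g\in F$,*

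$$\overline{U+g\mathcal O_B}=\overline U+C_Bg.$$

*In particular, $\overline{\sum_l g_l\mathcal O_B}=\sum_lC_Bg_l$ for finite sums.*

*Proof.* Let $\mathcal D_B$ consist of the operators using only $\partial_j$ with $j\notin B$. They are $C_B$-linear. Write any $E\in\mathcal D$ as $\sum_{\alpha\in\mathbb N^B}\partial^\alpha\circ E_\alpha$, with $E_\alpha\in\mathcal D_B$.

If $E$ annihilates $U$, so do its commutators with the $x_i$, $i\in B$. For $\alpha$ of maximal length, the corresponding iterated commutator is $\alpha!E_\alpha$. Subtracting $\partial^\alpha\circ E_\alpha$ and repeating shows that every $E_\alpha$ annihilates $U$.

Thus $\overline U$ is the common kernel of the operators in $\mathcal D_B$ that annihilate $U$, and so is a $C_B$-space. The same fact for $U+g\mathcal O_B$ proves the inclusion $\supseteq$.

The other inclusion is immediate if $g\in\overline U$. Otherwise choose $E_1\in\mathcal D_B$ with $E_1U=0$ and $E_1g=1$. For $j\notin B$, and for any $E\in\mathcal D_B$ with $EU=0$, the operators

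$$\partial_j\circ E_1\qquad\text{and}\qquad E-(Eg)E_1$$

annihilate $U+g\mathcal O_B$. If $v\in\overline{U+g\mathcal O_B}$, it follows that $c:=E_1v\in C_B$ and $E(v-cg)=0$. Hence $v-cg\in\overline U$. ∎

**Lemma A.3 (Linearization for finite captions).** *Suppose the constraint in (2) holds, $L>\hat m+\hat d$, and Condition 4.3(i) holds at the base point. There is a nonzero finite-dimensional real subspace $W\subseteq F$ such that*

$$
W\pi_T\mathcal O_T\subseteq\sum_{A\in\hat{\mathcal M}}W\hat\pi_A\hat{\mathcal O}_A\qquad\text{for every }T\in\mathcal M. \tag{4}
$$

*Proof.* **Step A: Choose a normal vector.** Regard channels as vectors with $L$ entries, and put

$$\hat G_i=\sum_{A\ni i}\hat\pi_A\,(\partial_i\hat\kappa_A)(\hat z_A),\qquad i\in[\hat d].$$

Since $\hat m+\hat d<L$, some nonzero $\nu\in F^L$ is orthogonal to all $\hat\kappa_A(\hat z_A)$ and all $\hat G_i$. Set $w_y=\nu_y-\nu_L$, and let $W$ be the real span of the $w_y$. The entries of $\hat\kappa_A$ sum to one, so $\nu$ is not a multiple of the all-ones vector. Thus $W\ne0$.

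**Step B: Vary one true channel.** A derivation of the field $\mathbb R$ is an additive map $\delta:\mathbb R\to\mathbb R$ satisfying the Leibniz rule. We use a standard fact [16, Ch. VIII, §5]: given a subfield and a set algebraically independent over it, there is a derivation that vanishes on the subfield and takes any prescribed real values on that set.

Let derivations act on series coefficientwise. Fix $T$, $y<L$ and $\phi\in\mathcal O_T$. By genericity, there is a derivation with

$$
\delta\pi_S=0\ \ (S\in\mathcal M),\qquad \delta\kappa_S=0\ \ (S\ne T),\qquad \delta\kappa_T=\phi\,(e_y-e_L).
$$

For centered $f$, each coefficient of $\psi\circ f$ is an integer polynomial in the coefficients of $\psi$ and $f$. The Leibniz rule therefore gives

$$\delta(\psi\circ f)=(\delta\psi)\circ f+\sum_i(\partial_i\psi\circ f)\,\delta f_i.$$

Apply $\delta$ to the Taylor series of the constraint in (2):

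$$
\pi_T\phi\,(e_y-e_L)=\sum_A(\delta\hat\pi_A)\,\hat\kappa_A(\hat z_A)+\sum_i(\delta\hat z_i)\,\hat G_i+\sum_A\hat\pi_A\,(\delta\hat\kappa_A)(\hat z_A).
$$

**Step C: Project.** Pair this identity with $\nu$. The first two sums vanish. The entries of $(\delta\hat\kappa_A)(\hat z_A)$ lie in $\hat{\mathcal O}_A$ and sum to zero. Hence

$$w_y\pi_T\phi=\sum_A\sum_{y'}w_{y'}\,\hat\pi_A\,(\delta\hat\kappa_A)_{y'}(\hat z_A).$$

Since $\nu$ was chosen independently of $T$, $y$ and $\phi$, this proves (4). ∎

**Lemma A.4 (Cancelling $W$).** *Let $W\subseteq F$ be a nonzero finite-dimensional real subspace. Suppose nonzero $g,g_1,\dots,g_k\in F$ satisfy*

$$gW\subseteq\overline{\textstyle\sum_{l=1}^kWg_l\mathcal O_B}.$$

*Then $k\ge1$. Moreover, with $\nabla=(\partial_j)_{j\notin B}$ and $\nabla\log v:=\nabla v/v$,*

$$\nabla\log(g/g_1)\in\operatorname{span}_F\{\nabla\log(g_l/g_1):2\le l\le k\}.$$

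*Proof.* By Lemma A.2, $gW\subseteq\sum_lg_lC_BW$, so $k\ge1$. Let the column $\mathbf w$ list a $C_B$-basis of $C_BW$ chosen from $W$. Then $g\mathbf w=\sum_lg_lM_l\mathbf w$ for matrices $M_l$ over $C_B$. Thus $g/g_1$ is an eigenvalue of $\sum_l(g_l/g_1)M_l$, and is algebraic over the field $C_B(g_2/g_1,\dots,g_k/g_1)$.

Let $X=\sum_{j\notin B}a_j\partial_j$, with $a_j\in F$, annihilate every $g_l/g_1$. It then annihilates that field. Differentiating the minimal polynomial of $g/g_1$, which is separable, gives $X(g/g_1)=0$. The claim follows by linear duality over $F$. ∎

**Lemma A.5 (Matching the masks).** *Under the hypotheses of Theorem 4.4, there is a bijection $\sigma:\mathcal M\to\hat{\mathcal M}$ with $\hat V_{\sigma S}(x)=V_S$ for all $x\in\Omega$. If $S$ is maximal under inclusion, then $\hat\pi_{\sigma S}/\pi_S$ is a smooth function of $z_S$.*

*Proof.* Call a point *good* if it belongs to the dense set in the assumed condition. At a good point, put

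$$U_S=\sum_{T\in\mathcal M,\ T\supsetneq S}\pi_T\mathcal O_T.$$

This is an $\mathcal O_S$-module. Under Condition 4.2, the Taylor expansion of the operator in part (ii) shows that

$$\pi_S\notin\overline{U_S}. \tag{5}$$

We use downward induction on $r$. The hypothesis is that $\sigma$ matches the true and learned masks of size greater than $r$ bijectively, with $\hat V_{\sigma T}=V_T$ everywhere. This implies $\hat{\mathcal O}_{\sigma T}=\mathcal O_T$. Under Condition 4.2, we also assume for these masks that, at every good point,

$$\hat\pi_{\sigma T}\mathcal O_T\subseteq\overline{U_T+\pi_T\mathcal O_T}. \tag{6}$$

The hypothesis is vacuous for $r=D$.

**Step A: A match exists at every good point.** Fix a true mask $S$ of size $r$ and a good point $x$. Let

$$\mathcal A=\{A\in\hat{\mathcal M}:V_S\subseteq\hat V_A(x)\}.$$

This family consists of the masks $\sigma T$ with $T\supsetneq S$, together with at most one mask $A_0$ of size $r$. Terms belonging to learned masks outside $\mathcal A$, or to true masks not containing $S$, are $S$-negligible. We show that $A_0$ exists.

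*Under Condition 4.2.* For $T\supsetneq S$, we have $U_T+\pi_T\mathcal O_T\subseteq U_S$. So (6) gives $\hat\pi_{\sigma T}\mathcal O_T\subseteq\overline{U_S}$. Integrating the constraint against $h\in\mathcal H$ yields

$$\pi_S\kappa_S^h\in\overline{U_S}+\hat\pi_{A_0}\hat{\mathcal O}_{A_0}+N,$$

where $N$ is negligible and independent of $h$. The middle term is omitted if $A_0$ does not exist.

Variability says that the linear map $h\mapsto(\partial^\alpha\kappa_S^h(z_S))_{|\alpha|\le n}$ is onto for every $n$. The series $\kappa_S^h$ are therefore dense, and Lemma A.1 gives

$$\pi_S\in\overline{\overline{U_S}+\hat\pi_{A_0}\hat{\mathcal O}_{A_0}}. \tag{7}$$

Without $A_0$, this contradicts (5).

*Under Condition 4.3.* For each mask $T\supseteq S$, we have $\mathcal O_S\subseteq\mathcal O_T$. Hence (4) and Lemma A.1 give

$$\pi_TW\subseteq\overline{\textstyle\sum_{A\in\mathcal A}W\hat\pi_A\hat{\mathcal O}_A}. \tag{8}$$

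Suppose $A_0$ does not exist. Then $k=|\mathcal A|$ equals the number of masks $T\supsetneq S$, and every $\hat{\mathcal O}_A$ in (8) lies in $\mathcal O_{[d]}$. Apply Lemma A.4 with $B=[d]$, taking the $g_l$ to be the gates $\hat\pi_A$, $A\in\mathcal A$.

We obtain $k\ge1$. All vectors $\nabla_\epsilon\log(\pi_T/g_1)$, $T\supseteq S$, lie in one $F$-space of dimension at most $k-1$. So do the $k$ differences $\nabla_\epsilon\log(\pi_T/\pi_S)$, $T\supsetneq S$. By view diversity, these have a $k\times k$ minor with nonzero constant term, a contradiction.

**Step B: The match is global.** For learned masks $A$ of size $r$, the sets

$$\{x\in\Omega:\hat V_A(x)=V_S\}$$

are closed. They are pairwise disjoint, because the differentials $d\hat z_i$ are independent. Their finite union contains the good points, so it is $\Omega$. By connectedness, one of them is all of $\Omega$. Call its mask $\sigma S$.

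Distinct true masks have distinct matches. If a learned mask of size $r$ were left unmatched, the learned cost would exceed the true cost by at least $\Lambda^r-m\Lambda^{r-1}>0$. Thus $\sigma$ is bijective at size $r$.

**Step C: Compare the gates.** We now know that $A_0=\sigma S$ and $\hat{\mathcal O}_{A_0}=\mathcal O_S$. Under Condition 4.2, (7) and Lemma A.2 give

$$\pi_S-c\,\hat\pi_{\sigma S}\in\overline{U_S}\quad\text{for some }c\in C_S.$$

By (5), $c\ne0$. Therefore

$$\hat\pi_{\sigma S}\mathcal O_S\subseteq\overline{U_S}+C_S\pi_S=\overline{U_S+\pi_S\mathcal O_S}.$$

This is (6) for $S$, and completes the induction.

Finally, let $S$ be maximal. Under Condition 4.2, $U_S=0$, so $\hat\pi_{\sigma S}/\pi_S\in C_S$. Under Condition 4.3, $\mathcal A=\{\sigma S\}$, and the same conclusion follows from (8) and Lemma A.4 with $B=S$ and $k=1$.

Thus, for $j\notin S$, the derivative $\partial_j(\hat\pi_{\sigma S}/\pi_S)$ vanishes at every good point, and hence everywhere. The fibers of $x\mapsto z_S$ are convex, so the ratio is a smooth function of $z_S$. ∎

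**Proof of Theorem 4.4.**

(a) For a linearly independent family, unions and intersections of index sets correspond to sums and intersections of spans. Lemma A.5 therefore gives $\hat V_{\hat B}(x)=V_B$ everywhere. Hence $|\hat B|=|B|$, and $\hat z_{\hat B}$ has zero derivative in every $x_j$ with $j\notin B$. By convexity, $\hat z_{\hat B}=\gamma_B(z_B)$. Equality of the spans makes the Jacobian of $\gamma_B$ invertible.

(b) Every mask is maximal, so $\hat\pi_{\sigma S}=c_S(z_S)\pi_S$. Both families of gates sum to one, which gives $\sum_S\pi_S(c_S-1)=0$. As there is no gate relation, every $c_S$ equals one. The constraint now gives

$$\sum_S\pi_S\,\big(\kappa_S^h-\hat\kappa_{\sigma S}^h\circ\gamma_S\big)(z_S)=0\qquad(h\in\mathcal H).$$

Each bracket vanishes for the same reason. Since $\mathcal H$ distinguishes measures, the channels agree. ∎

**Proof of Theorem 4.5.** We first record an obstruction. Suppose $i\in B$, $j\in[d]\setminus B$, and at some point

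$$d\hat z_i=dz_i+s\,dz_j,\qquad d\hat z_k=dz_k\ \ (k\ne i),\qquad s\ne0. \tag{9}$$

If $\hat V_{\hat B}$ contains $dz_i$ there, then $i,j\in\hat B$, so it also contains $dz_j$. Hence no learned block identifies $z_B$.

**(a) Too few captions.** Let $H_n$ denote the sum-zero subspace of $\mathbb R^n$. Put

$$\Psi(p,u)=\sum_Tp_T\kappa_T(u_T),\qquad G_i(x)=\sum_{T\ni i}\pi_T(x)\,\partial_i\kappa_T(z_T).$$

The differential of $\Psi$ at $(\pi(x),z)$ restricts to

$$J_x:H_m\times\mathbb R^d\to H_L,\qquad J_x(\dot p,\dot u)=\sum_T\dot p_T\kappa_T(z_T)+\sum_i\dot u_iG_i(x).$$

By compactness, the channels for which every $J_x$ is onto form a $C^1$-open set.

This set is nonempty. Since $L-1\le m-1+d$, we can choose $a_T,b_i\in H_L$ so that the differences $a_T-a_{T'}$ and the $b_i$ together span $H_L$. For small $\eta>0$, take

$$\kappa_T(z_T)=\mathbf 1/L+\eta\Big(a_T+\sum_{i\in T}z_ib_i\Big).$$

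Each $G_i$ is a positive multiple of $b_i$. The image of $J_x$ thus contains all $b_i$, and then all $a_T-a_{T'}$.

Now fix any channels in the open set, and extend them smoothly to neighborhoods of their cubes. Choose $i\in S$, $j\in[d]\setminus S$, a mask $T\ni j$, and an interior point $x^0$. Write $\ell(u)=u_j-x_j^0$. Replace $\kappa_T$ by

$$\kappa_T-s\,\ell\,G_i(x^0)/\pi_T(x^0),$$

and let $\Psi^s$ be the resulting mixture map. Let $J_x^+=J_x^\top(J_xJ_x^\top)^{-1}$, a smooth right inverse of $J_x$. For $v\in H_L$, define

$$
\Phi(s,x,v)=\Psi^s\Big(\big(\pi(x),\,z+s\ell(z)e_i\big)+J_x^+v\Big)-P(\cdot\mid x)\in H_L.
$$

Then $\Phi(0,x,0)=0$ and $\partial_v\Phi(0,x,0)=I$. The implicit function theorem and compactness give, for small $s$, a unique small solution $v(s,x)$ of $\Phi=0$. It is smooth and satisfies $v(0,\cdot)=0$. Set

$$(\hat\pi,\hat z)=\big(\pi,\,z+s\ell(z)e_i\big)+J_x^+v(s,x).$$

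For small $s$, the gates and modified channels are positive and the encoder has full rank. The model is therefore admissible.

Taylor expansion gives

$$
\Phi(s,x,0)=s\ell(z)\Big(G_i(x)-\frac{\pi_T(x)}{\pi_T(x^0)}G_i(x^0)\Big)+O(\ell(z)^2)=O(\|x-x^0\|^2).
$$

Uniqueness gives $v(s,x^0)=0$, and implicit differentiation gives $d_xv(s,x^0)=0$. Thus (9) holds at $x^0$ with $B=S$.

**(b) Other blocks.** Let $I_i$ be the intersection of the masks containing $i$. Since $B\ne\bigcup_{i\in B}I_i$, there are $i\in B$ and $j\in I_i\setminus B$. Set $\hat z_i=z_i+z_j$, and leave the other coordinates unchanged. Every mask containing $i$ contains $j$, so each $\hat z_S$ is an invertible linear function of $z_S$. Reparameterizing the channels gives an admissible model satisfying (9).

**(c) Correspondences.** Keep the true encoder, and take $s>0$ small. If $S\subsetneq T$, change only

$$
\hat\pi_S=\pi_S-s\pi_T,\qquad \hat\pi_T=(1+s)\pi_T,\qquad \hat\kappa_T=\frac{\kappa_T+s\kappa_S}{1+s}.
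$$

If instead $(\phi_S)$ is a gate relation, set

$$
\hat\pi_S=(1+s\phi_S)\pi_S,\qquad \hat\kappa_S=\frac{\kappa_S+s\phi_S\,\mu}{1+s\phi_S}\qquad(S\in\mathcal M).
$$

Compactness and overlap make these valid gates and channels. In both cases, (1) is unchanged and the gates differ. The gates are the conditional expectations, given the video, of the mask posteriors. Hence the posteriors differ as well. ∎

**Lemma A.6 (The examples satisfy the conditions).** *Examples 1 and 2 satisfy variability at every interior point. In Example 3, for any fixed gates, genericity holds at all rational interior points for a residual set of channels in the $C^\infty$ topology. It also holds almost surely when the logits $\log(\kappa_S(y\mid\cdot)/\kappa_S(L\mid\cdot))$, $y<L$, are independent Gaussian processes with squared-exponential covariance.*

*Proof.* In Example 1, use the real and imaginary parts of $h=e^{\mathrm i\langle\omega,(g^{\mathrm T})^{-1}(\cdot)\rangle}$. Then

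$$p(\partial)\kappa_S^h(u)=p(\mathrm i\,\iota_S^\top\omega)\,e^{\mathrm i\langle\omega,\iota_Su\rangle}\,\mathbb E e^{\mathrm i\langle\omega,\xi_S\rangle}.$$

A characteristic function is nonzero near the origin, and $\iota_S^\top$ is onto. Vanishing for all $\omega$ therefore forces $p=0$.

In Example 2, differentiation under the integral gives

$$p(\partial)\kappa_S^h(u)=\int h(y)\,q(\tau_S(y))\,\kappa_S(dy\mid u),$$

where the polynomial $q$ has the same leading homogeneous part as $p$. If $p\ne0$, taking $h=\operatorname{sign}q(\tau_S)$ makes the integral positive.

In Example 3, the Taylor coefficients of the gates at a point generate a countable field. Genericity at all rational points thus requires countably many nonzero polynomials, each in finitely many derivatives of the channels, not to vanish. Each requirement is open. It is also dense, since a polynomial times a cutoff function perturbs any finite list of derivatives freely. This proves the residual statement.

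Under the Gaussian prior, each finite Taylor jet of the logits has a density, because the spectral density of the covariance is positive. Jets of logits and jets of the first $L-1$ probabilities are related by a diffeomorphism. Each of the countably many polynomials therefore vanishes with probability zero. ∎
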